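\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{The Price of a Regular Holiday\\ or\\ Periodic Scheduling of Independent Sets Needs Period $d+d^{1-o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Holiday Gathering Problem one schedules an infinite sequence of independent sets of a graph, so that the waiting time of each node is bounded in terms of its own degree $d$. Amir, Kapah, Kopelowitz, Naor and Porat showed that waiting time $d+1$ is always possible. For {\em periodic} schedules, in which each node appears at exactly equal intervals, they obtained $2d$, and they conjectured that no guarantee of the form $d+O(1)$ exists.

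We prove the conjecture, with an almost linear additive term. For every sufficiently large $\Delta$ there is a chordal graph of maximum degree at most $\Delta$ in which every periodic schedule gives some node $v$ a period of at least $\deg(v)+\Delta/\exp((\ln\ln\Delta)^4)$. Moreover, if a periodic guarantee $f(d)=O(d)$ is valid for all graphs, then $f(d)\ge d+d/\exp((\ln\ln d)^4)$ for all $d$ outside a set of density zero. In view of the $2d$ upper bound, both additive terms are optimal up to a quasi-polylogarithmic factor. No assumption is made on how the schedule is structured or computed. The main tool is an asymptotically sharp lower bound on the density of a periodic set that has only Fourier frequencies of small order and contains a random sample of residue classes.
\end{abstract}

\section{Introduction}\label{s:int}

Parents would like to have all their married children at the holiday table, and so would the in-laws. Amir, Kapah, Kopelowitz, Naor and Porat~\cite{AKKNP} turned this conflict into a scheduling problem. Families are nodes, marriages are edges, and the families that are {\em happy} on a given holiday must form an independent set. A family with $d$ neighbors should wait a time that depends on $d$ alone, however large other families may be. The same problem arises for radios that may not transmit together with their neighbors.

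Two solutions from~\cite{AKKNP} frame our question. In the first, a node of degree $d$ is happy at least once in every $d+1$ holidays. A clique shows that this cannot be improved, but the happy holidays come at irregular intervals. In the second, the node is happy exactly once every $2^{\lceil\log_2(d+1)\rceil}$ holidays, which is at most $2d$ for $d\ge1$. Such a {\em periodic} schedule is stored as two numbers per node and requires no further communication. Amir et al.\ asked whether $d+1$ can be attained periodically. They conjectured that it cannot, and that the best periodic guarantee is $d+\omega(1)$~\cite[Section~6]{AKKNP}.

\paragraph{Connection to divisibility:} A periodic schedule gives each node a residue class, and adjacent nodes need disjoint classes. Consider a clique of $n$ nodes that have $s$ further neighbors in common, so that their degree is $d=n+s-1$. If all of them use period $p=d+1$, then exactly $s$ residues modulo $p$ are left over, one for each outside neighbor. A neighbor whose period is a multiple of $p$ indeed occupies one residue. Any other neighbor occupies at least two. A guarantee close to $d+1$ therefore seems to force the periods of high-degree nodes to be divisible by the periods of their low-degree neighbors, and an integer cannot have too many divisors.

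\paragraph{Why is this not yet a proof?} The scheduler has two ways out. First, the outside neighbors can be arranged to occupy the same residues. Second, the clique does not have to use a single period. It can use many, and can fit them around each neighbor separately. Families of disjoint residue classes need not come from a hierarchical subdivision of time, so there is no tree on which to argue by induction. We also have little room for error: we must distinguish a cost of one residue per neighbor from a cost slightly above one.

\subsection{Our Goals}

We call a function $f$ {\em achievable} if every finite graph has a periodic schedule in which each node $v$ has period at most $f(\deg v)$. We want a lower bound on achievable functions with the following properties.
\begin{itemize}
\item {\bf Unconditional:} It should apply to all periodic schedules, including those found centrally and with unlimited time.
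\item {\bf Of the right order:} It should identify the exponent of the excess $f(d)-d$, and not merely show that the excess is unbounded.
\item {\bf Typical:} It should hold for most degrees. It cannot hold for all of them, because the periodic solution of~\cite{AKKNP} has $f(d)=d+1$ whenever $d+1$ is a power of two.
\end{itemize}

\subsection{Our Results and Techniques}

\begin{theorem}\label{t:graph}
For every sufficiently large $\Delta$ there is a chordal graph, with maximum degree at most $\Delta$ and with $\Delta^{1+o(1)}$ nodes, in which every periodic schedule gives some node $v$ a period of at least
\[
\deg(v)+\Delta\,e^{-(\ln\ln\Delta)^4}.
\]
\end{theorem}

\begin{theorem}\label{t:function}
Every achievable function $f$ satisfies
\begin{equation}\label{e:main}
f(d)\ \ge\ d+d\,e^{-(\ln\ln d)^4}
\end{equation}
for infinitely many $d$. If in addition $f(d)=O(d)$, then \eqref{e:main} holds for all but $O(X/\ln^2X)$ of the integers $d\le X$.
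\end{theorem}

This proves the conjecture of Amir et al., and rules out $d+O(d^{1-\varepsilon})$ for every $\varepsilon>0$. Together with their upper bound, it shows that the worst-case additive price of periodicity on graphs of maximum degree $\Delta$ is $\Delta^{1-o(1)}$, whereas it is $1$ for aperiodic schedules. The price is paid already on chordal graphs, which are easy to color optimally.

Our graph has one large clique $B$, and many smaller cliques, each joined to a random sample of $s$ nodes of $B$. The proof has three parts.
\begin{enumerate}
\item {\bf One residue per neighbor is unavoidable.} If a small clique uses periods at most $p$, then the set of holidays it leaves free has only Fourier frequencies of order at most $p$. We show that such a set, if it contains the classes of a random sample, has density at least $(1-o(1))s/p$. For one class this follows from Fej\'er's kernel. To add up the contributions of $s=p^{1-o(1)}$ classes, we average the kernel over dilations, which concentrates it near the class in an arithmetic sense (Sections~\ref{s:one} and~\ref{s:many}).
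\item {\bf Without divisibility, the cost is higher.} By the first part, the neighbors use up nearly all the slack of the clique. So very few of its nodes can have a period noticeably below $p$. After discarding those nodes we apply the same inequality again, with $p/2$ in place of $p$, and obtain a contradiction (Section~\ref{s:clique}).
\item {\bf One graph defeats all schedules.} The estimates fail with exponentially small probability, which allows a union bound over all schedules of $B$. A logarithmic number of different degrees suffices to exclude divisibility (Section~\ref{s:graph}).
\end{enumerate}

\subsection{Related Work}

The closest earlier work is~\cite{AKKNP}. Besides the two upper bounds above, it proves a lower bound for schedules that are derived from a coloring and serve one color at a time. That argument sums the frequencies of the colors, and it does not apply to general periodic schedules. For those we know of no earlier lower bound beyond the clique bound $d+1$.

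Perfectly periodic schedules for a single resource were studied by Bar-Noy, Nisgav and Patt-Shamir~\cite{BNP}, and the hardness of finding them by Bar-Noy, Bhatia, Naor and Schieber~\cite{BBNS}. In our terms a single resource is a clique, where period $d+1$ is trivial. Fair service under a conflict graph was considered by Bar-Noy, Mayer, Schieber and Sudan~\cite{BMSS}. Bounding the gaps without making them equal leads to pinwheel scheduling~\cite{HMRTV,Kaw}, and to its recent extensions to matchings~\cite{GSW} and to general independence systems~\cite{MMNS}.

Disjoint residue classes are also a subject in number theory. Fornal and Sun~\cite{FS} recently used M\"obius inversion and Fourier positivity to show that among $k$ disjoint classes, two have moduli with greatest common divisor $k^{1-o(1)}$. Our question is different, namely how many disjoint classes of bounded modulus can avoid a given collection of classes. Several of our tools are classical. Band-limited kernels and the spacing of fractions come from the large sieve~\cite{Mon}, bounding a density by a dual kernel is in the spirit of Delsarte's method~\cite{Del}, and our divisor estimate uses Rankin's trick~\cite{Ran}.

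\section{Preliminaries}\label{s:p}

\begin{definition}
A {\em periodic schedule} of a graph assigns to each node $v$ a residue class $R_v=a_v+m_v\Z$, so that adjacent nodes receive disjoint classes. The node is happy on the holidays in $R_v$, and $m_v$ is its {\em period}.
\end{definition}

Two classes that meet do so infinitely often in both directions. Hence nothing changes if holidays are indexed by the positive integers, or if periodicity is required only from some holiday on.

\paragraph{Fourier notation.} All functions on $\Z$ and all subsets of $\Z$ in this paper are periodic. We write $\dens(V)$ for the density of a set, $\ip{g}{h}$ for the mean of $g\overline h$ over a common period, and $\|g\|^2=\ip gg$. Let ${\bf e}(\theta)=e^{2\pi i\theta}$. Each $g$ has a unique finite expansion $g(t)=\sum_\alpha\hat g(\alpha){\bf e}(\alpha t)$ with $\alpha\in\mathbb Q/\Z$, and $\ip gh=\sum_\alpha\hat g(\alpha)\overline{\hat h(\alpha)}$. The $\alpha$ with $\hat g(\alpha)\neq0$ are the {\em frequencies} of $g$. The {\em order} $\ord\alpha$ is the denominator of $\alpha$ in lowest terms. If $g$ has period $m$, then the orders of its frequencies divide $m$. For a class $R=a+M\Z$ put
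\[
r_R(t)=M\cdot\one_R(t)=\sum_{\ord\alpha\,\mid\, M}{\bf e}(\alpha(t-a)).
\]
Thus $\ip{r_R}{g}$ is the average of a real function $g$ over $R$.

\begin{definition}
A function is {\em $p$-limited at $M$} if each of its frequencies whose order divides $M$ has order at most $p$. A set is $p$-limited at $M$ if its indicator function is.
\end{definition}

\paragraph{Parameters.} Throughout, $x$ is a sufficiently large integer, and asymptotic notation refers to $x\to\infty$. We set
\[
\begin{gathered}
\lambda=\ln\ln x,\qquad \rho=e^{10\lambda^2},\qquad \delta=\frac{\ln^4x}{\rho},\qquad L=\rho^{5\lambda},\\
D=\lceil\rho x\rceil,\qquad Q=D\ln x,\qquad Y=\delta x\ln x,\qquad
s=\lfloor xe^{-\lambda^4/2}\rfloor,\qquad E=xe^{-3\lambda^4/4}.
\end{gathered}
\]
The small cliques will have degrees in $[x,2x]$ and $s$ sampled neighbors. The large clique will have $D$ nodes with periods up to $Q$, and $E$ is the excess that we will force.

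We call a quantity {\em moderate} if it is at most $e^{o(\lambda^4)}$. The quantities $\ln x$, $\rho$, $1/\delta$ and $L$ are moderate, and $s/x$ times any moderate quantity tends to zero. Note also that $2x\le Q\le x^2$, $Y\le x/2$, $E\le\delta s$, $\delta\to0$ and $\delta s\to\infty$.

\paragraph{Standard estimates.} We write $\varphi$ for Euler's function, $\mu$ for the M\"obius function, and $\omega(n)$ for the number of distinct primes dividing $n$. Since $n/\varphi(n)=O(\ln\ln n)$~\cite{HW}, we have
\begin{equation}\label{e:phi}
n/\varphi(n)\le\ln x\qquad\text{for all } n\le x^2.
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}\label{l:div}
For every positive integer $M\le x^2$ and every real $Z\ge1$,
\[
\sum_{j\mid M,\ j\ge Z}\frac1j\ \le\ Z^{-1/\lambda}\ln x .
\]
\end{lemma}

Finally, let $X$ count the successes in $n$ trials, each of which succeeds with probability at most $\theta$ given the earlier trials. Then $X$ is dominated by a binomial variable, and the Chernoff--Hoeffding bounds~\cite{MU} give
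\begin{equation}\label{e:chernoff}
\Pr[X>2\theta n]\le e^{-\theta n/3},\qquad
\Pr[X\ge z]\le2^{-z}\ \ (z\ge6\theta n),\qquad
\Pr[X>(\theta+\eta)n]\le e^{-2\eta^2n}\ \ (\eta>0).
\end{equation}

\section{The Cost of One Neighbor}\label{s:one}

For a class $R=a+M\Z$ and an integer $t$, let
\[
j_R(t)=\frac{M}{\gcd(t-a,M)}.
\]
We think of $j_R(t)$ as the distance from $t$ to $R$. It equals $1$ exactly on $R$, and for each $j\mid M$ it equals $j$ on a set of density $\varphi(j)/M$.

The next lemma replaces $r_R$, whose height is $M$, by a kernel that is bounded above by $p$, that decays with the distance from $R$, and that acts on $p$-limited functions exactly as $r_R$ does.

\begin{lemma}\label{l:kernel}
For every real $p\ge2$ there are real numbers $\kappa(q)$, $q\ge1$, with $|\kappa(q)|\le q/\varphi(q)$, such that for every class $R=a+M\Z$ the real function
\[
k_R(t)=\sum_{\ord\alpha\,\mid\,M}\kappa(\ord\alpha)\,{\bf e}(\alpha(t-a))
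\]
has the following properties.
\begin{enumerate}
\item $\ip{k_R}{g}=\ip{r_R}{g}$ for every $g$ that is $p$-limited at $M$.
\item $k_R(t)\le p$ for all $t$.
\item If $j=j_R(t)>1$, then $|k_R(t)|\le M^2/(p\,\varphi(j))$.
\end{enumerate}
\end{lemma}

\begin{proof}
By translation we may assume $a=0$. Write $r=r_R$. On $\mathbb R/\Z$ define $F(\theta)=p\max\{0,1-p|\theta|\}$ for $|\theta|\le1/2$. Its Fourier series converges absolutely:
\[
F(\theta)=\sum_{n\in\Z}b_n{\bf e}(n\theta),\qquad b_0=1,\qquad b_n=\Bigl(\frac{\sin(\pi n/p)}{\pi n/p}\Bigr)^2\ge0\quad(n\ne0).
\]
Let $\sigma(q)=\sum_{c=1}^{q-1}F(c/q)$. Comparing the sum with an integral, and using the support of $F$, we get
\begin{equation}\label{e:sigma}
0\le\sigma(q)\le q,\qquad\qquad \sigma(q)=0\quad\text{if } q\le p.
\end{equation}

Let $h$ be a uniformly random unit modulo $M$, and define
\[
\nu(t)=\mathbb E_h\sum_{n\in\Z}b_n\,r(t-nh),\qquad k_R=p+r-\nu .
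\]
All terms of $\nu$ are nonnegative, and the term $n=0$ is $r$. So $\nu\ge r$, which gives Property~2.

If $\ord\alpha=q$ divides $M$, then $h\alpha$ is uniform among the $\varphi(q)$ elements of order $q$. Hence $\hat\nu(\alpha)=\mathbb E_hF(h\alpha)$ is the average of $F$ over those elements, which we denote by $\gamma(q)$. It does not depend on $M$. We have $\gamma(1)=p$, and $0\le\gamma(q)\le\sigma(q)/\varphi(q)$ for $q>1$. So $k_R$ has the stated form, with $\kappa(1)=1$ and $\kappa(q)=1-\gamma(q)$ for $q>1$. By \eqref{e:sigma}, $|\kappa(q)|\le q/\varphi(q)$, and $\kappa(q)=1$ for $q\le p$. The latter gives Property~1.

For Property~3, let $j=j_R(t)$. The congruence $nh\equiv t\pmod M$ has probability $1/\varphi(j)$ if $j_R(n)=j$, and probability $0$ otherwise. Also, $j_R(n)$ divides a divisor $i$ of $M$ if and only if $M/i$ divides $n$. By M\"obius inversion,
\[
\nu(t)=\frac M{\varphi(j)}\sum_{n:\ j_R(n)=j}b_n
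=\frac M{\varphi(j)}\sum_{i\mid j}\mu(j/i)\sum_{n:\ (M/i)\,\mid\, n}b_n .
\]
For every $q$ we have $\sum_{n:\,q\mid n}b_n=\frac1q\sum_{c=0}^{q-1}F(c/q)=(p+\sigma(q))/q$. Using $\sum_{i\mid j}\mu(j/i)\,i=\varphi(j)$, we obtain
\[
\nu(t)=p+\frac M{\varphi(j)}\sum_{i\mid j}\mu(j/i)\,\frac{\sigma(M/i)}{M/i}.
\]
By \eqref{e:sigma}, each term of the last sum has absolute value at most $1$, and it vanishes unless $i<M/p$. If $j>1$, then $r(t)=0$, and therefore $|k_R(t)|=|\nu(t)-p|\le M^2/(p\,\varphi(j))$.
\end{proof}

In particular, if a set $V$ contains $R$ and is $p$-limited at $M$, then $1=\ip{k_R}{\one_V}\le p\dens(V)$. We next show that for a random sample of classes these costs add up.

\section{The Cost of Many Neighbors}\label{s:many}

\begin{definition}
A {\em base} is a family $(R_u)_{u\in B}$ of $|B|=D$ pairwise disjoint residue classes whose moduli $M_u$ lie in $(Q/2,Q]$. A {\em sample} is a sequence $u_1,\dots,u_s$ of independent, uniformly random elements of $B$.
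\end{definition}

\begin{theorem}\label{t:many}
Fix a base, a subset $B'\subseteq B$ and a real number $p\in[x/2,3x]$. With probability at least $1-e^{-2\delta s/3}$, a sample has the following property. Let $I=\{i:u_i\in B'\}$. If a set $V$ contains $R_{u_i}$ and is $p$-limited at $M_{u_i}$ for every $i\in I$, then
\[
p\dens(V)\ \ge\ |I|-8\delta s .
\]
\end{theorem}

The set $V$ may be chosen after the sample is seen. For the rest of this section fix the base and $p$. Write $r_u=r_{R_u}$, and let $k_u=k_{R_u}$ be the kernel of Lemma~\ref{l:kernel}. We define the {\em near set} and the {\em tail} of $u$ by
\[
X_u=\{t: j_{R_u}(t)\le L\},\qquad z_u=k_u\cdot\one_{\Z\setminus X_u}.
\]
We will show that the near sets of a sample are almost disjoint, and that its tails are small and almost orthogonal.

\subsection{Near Sets and Tails}

\begin{lemma}\label{l:near}
Each near set has density at most $L^2/x$. There is a moderate $\Lambda\ge1$, depending only on $x$, such that every integer lies in at most $\Lambda$ of the sets $X_u$.
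\end{lemma}

\begin{proof}
The density of $X_u$ is at most $\sum_{j\le L}\varphi(j)/M_u\le L^2/x$.

For the second claim, translate so that the integer in question is $0$. Suppose that $0\in X_u$, where $R_u=a+M\Z$, and put $j=M/\gcd(a,M)\le L$. Write $M=M'M''$, where $M'$ has the same prime factors as $j$ and $M''$ is coprime to $j$. Since $M/j$ divides $a$, both $M''$ and $M'/j$ divide $a$. Call $(j,\,M',\,a\bmod M')$ the {\em signature} of $u$.

Two classes with the same signature intersect. Indeed, by the Chinese remainder theorem there is an integer that has their common residue modulo $M'$ and is divisible by both of their numbers $M''$. So different members of the base have different signatures.

There are at most $L$ choices for $j$. Each prime has exponent at most $\log_2x^2\le3\ln x$ in $M'$, so there are at most $(3\ln x)^{\omega(j)}$ choices for $M'$. There are then at most $j$ choices for $a\bmod M'$. Hence we may take $\Lambda=L^2\max_{j\le L}(3\ln x)^{\omega(j)}$. Since $\omega(j)!\le L=e^{50\lambda^3}$, we have $\omega(j)=O(\lambda^3/\ln\lambda)$, and so $\ln\Lambda=o(\lambda^4)$.
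\end{proof}

\begin{lemma}\label{l:tail}
Every tail satisfies $\|z_u\|^2\le\delta^2x$. Moreover, with the moderate quantity $\Theta=(4\Lambda\ln^3x)^{1/2}$, every real function $g$ satisfies
\[
\frac1D\sum_{u\in B}\ip{z_u}{g}^2\le\Theta^2\|g\|^2 .
\]
\end{lemma}

\begin{proof}
Let $M=M_u$. We have $M\le2\rho x\ln x$ and $p\ge x/2$, so $M^3/p^2\le32x\rho^3\ln^3x$. By Property~3 of Lemma~\ref{l:kernel}, by \eqref{e:phi} and by Lemma~\ref{l:div},
\[
\|z_u\|^2\le\sum_{j\mid M,\ j>L}\frac{\varphi(j)}M\cdot\frac{M^4}{p^2\varphi(j)^2}
\le\frac{M^3}{p^2}\cdot L^{-1/\lambda}\ln^2x
\le\frac{32x\ln^5x}{\rho^2}\le\delta^2x .
\]

For the second claim write $z_u=k_u-k_u\one_{X_u}$. Let $g'$ be the real function with $\hat g'(\alpha)=\kappa(\ord\alpha)\hat g(\alpha)$ for $\ord\alpha\le Q$, and $\hat g'(\alpha)=0$ otherwise. Then $\|g'\|\le\|g\|\ln x$ by \eqref{e:phi}, and $\ip{k_u}g=\ip{r_u}{g'}$ for every $u$. The classes of the base are disjoint, so $\sum_ur_u\le Q$ pointwise. By Jensen's inequality,
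\[
\frac1D\sum_u\ip{k_u}g^2\le\frac1D\sum_u\ip{r_u}{(g')^2}\le\frac QD\|g'\|^2\le\|g\|^2\ln^3x .
\]
Next, $\|k_u\|^2\le Q\ln^2x$ by Parseval's identity. By the Cauchy--Schwarz inequality and Lemma~\ref{l:near},
\[
\frac1D\sum_u\ip{k_u\one_{X_u}}g^2\le\frac{Q\ln^2x}D\sum_u\ip{\one_{X_u}}{g^2}\le\Lambda\|g\|^2\ln^3x .
\]
The claim follows from these two estimates and $(a-b)^2\le2a^2+2b^2$.
\end{proof}

\subsection{Selecting a Subsample}

A few sampled classes may interact strongly with the others. We remove them by the following procedure, which does not look at $V$. Let $\beta=\Theta/\sqrt\delta$.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
{\bf Procedure -- Selecting a Subsample}
{\sf
\begin{enumerate}
\item Start with $U=\emptyset$ and $W=0$.
\item For each $i\in I$ in increasing order, with $u=u_i$:
\begin{enumerate}
\item If $\dens(X_u\cap U)>\delta/p$ or $\ip{z_u}W>\beta\|W\|$, reject $i$.
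\item Otherwise accept $i$, and set $U\leftarrow U\cup X_u$ and $W\leftarrow W+z_u$.
\end{enumerate}
\end{enumerate}}
\end{minipage}}
\medskip

\begin{proof}[Proof of Theorem~\ref{t:many}]
Condition on $u_1,\dots,u_{i-1}$, which determine the current $U$ and $W$. By Lemma~\ref{l:near}, the expected value of $\dens(X_{u_i}\cap U)$ is at most $\Lambda\dens(U)/D\le\Lambda sL^2/(xD)$. By Markov's inequality, it exceeds $\delta/p$ with probability at most
\[
\frac p\delta\cdot\frac{\Lambda sL^2}{xD}\le\frac{3\Lambda L^2}{\delta}\cdot\frac sx\le\delta .
\]
By Lemma~\ref{l:tail} and Markov's inequality, $\ip{z_{u_i}}W>\beta\|W\|$ also has probability at most $\delta$. So each index is rejected with conditional probability at most $2\delta$. By \eqref{e:chernoff}, with probability at least $1-e^{-2\delta s/3}$ there are at most $4\delta s$ rejections. We show that this event implies the property.

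Put $b=\delta\sqrt x$, so that $\|z_u\|\le b$. When an index is accepted,
\[
\|W+z_u\|^2\le\|W\|^2+2\beta\|W\|+b^2\le(\|W\|+\beta)^2+b^2 .
\]
By induction, $\|W\|\le n\beta+\sqrt n\,b$ after $n$ acceptances. Since $\beta/\delta$ is moderate, $s\beta\le\delta\sqrt{sx}$. So the final $W$ satisfies $\|W\|\le2\delta\sqrt{sx}$.

Now let $V$ be as in the theorem. We may assume that $p\dens(V)\le s$, as otherwise there is nothing to prove. Then
\[
\ip W{\one_V}\le2\delta\sqrt{sx}\cdot\sqrt{2s/x}\le3\delta s .
\]
For an accepted index $i$, with $u=u_i$, Properties~1 and~2 of Lemma~\ref{l:kernel} give
\[
1=\ip{r_u}{\one_V}=\ip{k_u}{\one_V}\le p\dens(X_u\cap V)+\ip{z_u}{\one_V}.
\]
Each accepted near set meets the union of the earlier accepted ones in density at most $\delta/p$. So the densities $\dens(X_u\cap V)$ add up to at most $\dens(V)+\delta s/p$. Summing over the accepted indices, we get
\[
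|I|-4\delta s\le p\dens(V)+\delta s+3\delta s .\qedhere
\]
\end{proof}

\section{A Clique Pays More than Its Degree Allows}\label{s:clique}

\begin{definition}
An integer $M$ {\em resonates} with $p$ if $M$ has a divisor in $[p-Y,p]$. A sample from a base is {\em $p$-obstructing} if every family of pairwise disjoint residue classes that have moduli at most $p$, and that are disjoint from $R_{u_1},\dots,R_{u_s}$, has fewer than $p-(1+\delta)s$ members.
\end{definition}

\begin{theorem}\label{t:clique}
Fix a base and an integer $p\in[x,3x]$. Suppose that $M_u$ resonates with $p$ for at most $D/4$ elements $u\in B$. Then a sample is $p$-obstructing with probability at least $1-e^{-\delta s/2}$.
\end{theorem}

\begin{proof}
Let $B'$ be the set of those $u$ for which $M_u$ does not resonate with $p$. Consider three events:
\begin{enumerate}
\item[(i)] the property in Theorem~\ref{t:many} holds for the whole set $B$ and the number $p$;
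\item[(ii)] it holds for the subset $B'$ and the number $p/2$;
\item[(iii)] $u_i\in B'$ for at least $2s/3$ indices $i$.
\end{enumerate}
By Theorem~\ref{t:many} and \eqref{e:chernoff}, the probability that one of them fails is at most $2e^{-2\delta s/3}+e^{-s/72}\le e^{-\delta s/2}$. Assume that all three hold. Suppose for contradiction that $C_1,\dots,C_n$ are disjoint classes with moduli $m_1,\dots,m_n\le p$, that they avoid the sampled classes, and that $n\ge p-(1+\delta)s$.

Let $H$ be the complement of their union, and let $w=\sum_{i=1}^n(p-m_i)/m_i\ge0$. The number $w$ measures the capacity wasted by periods shorter than $p$. Since $\dens(H)=1-\sum_i1/m_i$,
\begin{equation}\label{e:budget}
p\dens(H)+w=p-n\le(1+\delta)s .
\end{equation}
All frequencies of $\one_H=1-\sum_i\one_{C_i}$ have order at most $p$, and $H$ contains every sampled class. So (i) gives $p\dens(H)\ge(1-8\delta)s$, and \eqref{e:budget} gives
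\[
w\le9\delta s .
\]

Now let $V\supseteq H$ be the complement of the union of only those $C_i$ with $m_i\ge p-Y$. Each of the other classes has density $1/m_i\le(p-m_i)/(m_iY)$. Hence $\dens(V)\le\dens(H)+w/Y$, and
\begin{equation}\label{e:upper}
p\dens(V)\le(1+\delta)s+\frac{3x\cdot9\delta s}{\delta x\ln x}=(1+o(1))s .
\end{equation}

On the other hand, the order of a nonzero frequency of $\one_V$ divides some integer $m\in[p-Y,p]$. If $u\in B'$, then $m$ does not divide $M_u$, and so $\gcd(m,M_u)\le m/2\le p/2$. Thus $V$ is $(p/2)$-limited at $M_u$ for every $u\in B'$. By (ii) and (iii),
\[
\frac p2\dens(V)\ge\frac{2s}3-8\delta s .
\]
So $p\dens(V)\ge(4/3-o(1))s$, which contradicts \eqref{e:upper}.
\end{proof}

\section{The Lower Bound Graphs}\label{s:graph}

Both main theorems will follow from the next one.

\begin{theorem}\label{t:core}
Let $x$ be sufficiently large, and let $\mathcal D$ be a set of at least $x/\ln^2x$ integers in $[x,2x]$. There is a chordal graph with $x^{1+o(1)}$ nodes, partitioned into sets $A$ and $B$, with the following properties.
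\begin{enumerate}
\item The degrees of the nodes of $A$ belong to $\mathcal D$, and those of the nodes of $B$ lie in $[D-1,2D]$.
\item In every periodic schedule, either some node of $B$ has period greater than $D\ln x$, or some node $v\in A$ has period greater than $\deg(v)+E$.
\end{enumerate}
\end{theorem}

\subsection{Choosing the Degrees}

For $d\in\mathcal D$ let $p(d)=d+\lfloor E\rfloor\in[x,3x]$, and let $K=\lceil4\ln x\rceil$.

\begin{lemma}\label{l:degrees}
There are $d_1,\dots,d_K\in\mathcal D$ such that every integer $M\in(Q/2,Q]$ resonates with $p(d_c)$ for at most $K/4$ indices $c$.
\end{lemma}

\begin{proof}
Fix $M$. A divisor $q$ of $M$ that causes a resonance lies in $[x/2,3x]$, so the complementary divisor $j=M/q$ lies in $[\rho,4\rho\ln x]$. By Lemma~\ref{l:div}, the number of such $j$ is at most
\[
4\rho\ln x\sum_{j\mid M,\ j\ge\rho}\frac1j\le4\rho\ln^2x\cdot\rho^{-1/\lambda}=\frac{4\rho}{\ln^8x}.
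\]
Each of them accounts for at most $Y+1\le2x\ln^5x/\rho$ values of $d$. So $M$ resonates with $p(d)$ for at most $8x/\ln^3x\le2^{-8}|\mathcal D|$ values of $d$.

Choose $d_1,\dots,d_K$ independently and uniformly from $\mathcal D$. The probability that $M$ resonates for more than $K/4$ indices is at most $2^K(2^{-8})^{K/4}=2^{-K}<x^{-2}$. There are at most $x^2$ values of $M$, so some choice works for all of them.
\end{proof}

\subsection{The Construction}

Fix $d_1,\dots,d_K$ as in Lemma~\ref{l:degrees}, and let $N=\lceil D\ln^2x/(\delta s)\rceil$. Note that $N=x^{o(1)}$.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
{\bf Construction -- The Lower Bound Graph}
{\sf
\begin{enumerate}
\item Create a clique $B$ with $D$ nodes.
\item For $y=1$ to $N$, independently:
\begin{enumerate}
\item Draw a sample from $B$, and let $S_y$ be the set of nodes that occur in it.
\item For $c=1$ to $K$, create a new clique $A_{y,c}$ with $d_c+1-|S_y|$ nodes, and join each of its nodes to all of $S_y$.
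\end{enumerate}
\item Let $A$ be the union of the cliques $A_{y,c}$.
\end{enumerate}}
\end{minipage}}
\medskip

\begin{proof}[Proof of Theorem~\ref{t:core}]
The graph has at most $D+2xKN=x^{1+o(1)}$ nodes. The neighborhood of each node of $A$ is a clique, and deleting $A$ leaves a clique, so the graph is chordal. Every node of $A_{y,c}$ has degree exactly $d_c$.

The number of times that a given node of $B$ is drawn is binomial, with mean $Ns/D\le2\ln^2x/\delta$. By \eqref{e:chernoff} and a union bound, with probability $1-o(1)$ no node is drawn more than $12\ln^2x/\delta$ times. In that case each node of $B$ has at most
\[
\frac{12\ln^2x}\delta\cdot K\cdot2x\le\frac{120\rho x}{\ln x}\le D
\]
neighbors in $A$, and Property~1 holds.

Next fix a base indexed by $B$. By Lemma~\ref{l:degrees} and averaging, there is an index $c$ such that $M_u$ resonates with $p(d_c)$ for at most $D/4$ nodes $u$. By Theorem~\ref{t:clique}, the probability that none of the $N$ samples is $p(d_c)$-obstructing is at most $e^{-\delta sN/2}\le e^{-D\ln^2x/2}$. The number of bases is at most $Q^{2D}\le e^{4D\ln x}$. So with probability $1-o(1)$,
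\begin{equation}\label{e:all}
\text{for every base there are $y$ and $c$ such that the $y$th sample is $p(d_c)$-obstructing.}
\end{equation}
Fix an outcome that satisfies both Property~1 and \eqref{e:all}.

Consider a periodic schedule in which all periods in $B$ are at most $Q=D\ln x$. Replace the class of each $u\in B$ by a subclass whose modulus is the largest multiple of its period not exceeding $Q$. This modulus is greater than $Q/2$, and passing to subclasses preserves disjointness. Since $B$ is a clique, we obtain a base. Take $y$ and $c$ from \eqref{e:all}. The classes of the nodes of $A_{y,c}$ are pairwise disjoint and avoid the classes of $S_y$. Their number is
\[
|A_{y,c}|\ge d_c+1-s\ge p(d_c)-E-s\ge p(d_c)-(1+\delta)s .
\]
The sample is $p(d_c)$-obstructing, so one of these nodes has period at least $p(d_c)+1>d_c+E$. This is Property~2.
\end{proof}

\subsection{Proofs of the Main Theorems}

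\begin{proof}[Proof of Theorem~\ref{t:graph}]
Let $x=\lfloor\Delta e^{-11(\ln\ln\Delta)^2}\rfloor$, and apply Theorem~\ref{t:core} to the set of all integers in $[x,2x]$. Since $\lambda\le\ln\ln\Delta$, for large $\Delta$ we have $2x\le2D\le\Delta$ and $E\ge\Delta e^{-(\ln\ln\Delta)^4}$. The number of nodes is $x^{1+o(1)}=\Delta^{1+o(1)}$. A node of $B$ with period greater than $D\ln x$ exceeds its degree by at least $D(\ln x-2)\ge E$. So in both cases of Property~2, some node has a period that exceeds its degree by at least $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:function}]
First let $f$ be achievable with $f(d)=O(d)$. Call $d$ {\em exceptional} if \eqref{e:main} fails for it. For large $x$, an exceptional $d\in[x,2x]$ satisfies $f(d)<d+2xe^{-\lambda^4}\le d+E$.

Suppose that $[x,2x]$ contains at least $x/\ln^2x$ exceptional integers, and apply Theorem~\ref{t:core} to them. The resulting graph has a periodic schedule that obeys $f$. In it, the nodes of $B$ have periods $O(D)$, which is less than $D\ln x$ for large $x$, and each $v\in A$ has period at most $\deg(v)+E$. This contradicts Property~2. So for all large $x$ there are fewer than $x/\ln^2x$ exceptional integers in $[x,2x]$. Summing over powers of two gives the bound $O(X/\ln^2X)$.

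Now let $f$ be any achievable function. If \eqref{e:main} held for only finitely many $d$, then we would have $f(d)\le2d$ for all large $d$, and all large $d$ would be exceptional. This contradicts the bound just proved.
\end{proof}

\section{Open Problems}\label{s:open}

We have determined the exponent of the additive price of periodicity, but not its exact order. The factor $\exp((\ln\ln d)^4)$ comes from periods with many small prime factors, through Lemmas~\ref{l:div} and~\ref{l:near}. Can it be replaced by a fixed power of $\ln d$?

Amir et al.\ also asked whether waiting time $d+1$ is possible with a schedule that is succinctly described, though not periodic. Our proof uses the fact that each node receives a single residue class, and it does not settle that question. It would be interesting to know how short a repeating pattern can be, as a function of $d$, if all its gaps must be at most $d+1$. Their question about efficient degree-bound algorithms for dynamic graphs is not addressed here either, although our lower bound applies to any algorithm that maintains a periodic schedule.

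\appendix
\section*{Appendix}

\section{Details for the Divisor Estimate}

\begin{proof}[Proof of Lemma~\ref{l:div}]
Let $\eta=1/\lambda\le1/2$, and let $\ell$ range over primes. We have $\ell^{\eta-1}\le2^{-1/2}$, and $(1-y)^{-1}\le e^{2y}$ for $0\le y\le2^{-1/2}$. Therefore
\[
\sum_{j\mid M,\ j\ge Z}\frac1j\le Z^{-\eta}\sum_{j\mid M}j^{\eta-1}
\le Z^{-\eta}\prod_{\ell\mid M}(1-\ell^{\eta-1})^{-1}
\le Z^{-\eta}\exp\Bigl(2\sum_{\ell\mid M}\ell^{\eta-1}\Bigr).
\]
Note that $(\ln x)^\eta=e$. By Mertens' estimate $\sum_{\ell\le z}1/\ell=\ln\ln z+O(1)$~\cite{HW}, the primes $\ell\le\ln x$ contribute at most $e\ln\lambda+O(1)$ to the last sum. Since $M\le x^2$, it has at most $2\ln x$ prime factors greater than $\ln x$, and each of them contributes at most $e/\ln x$. So the exponential factor is $O(\lambda^{2e})$, which is less than $\ln x$ for large $x$.
\end{proof}

\end{document}
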